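# Exact Round Exponents for Decentralized Wireless Federated Learning with Listening Byzantine Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning is decentralized in order to survive failures. This paper determines what Byzantine failures cost. We consider $N$ workers with independent private randomness on an equal-gain Gaussian multiple access channel with independent receiver noise. Among them, $b$ are Byzantine. They obey the common peak power limit, but hear each round before transmitting in it. Fix the noise level, the dimension and a small accuracy. If the Byzantine workers hear the honest sum exactly and $\sqrt N\ll b\ll N$, agreeing on an approximately stationary model of a smooth nonconvex loss takes $\exp((1+o(1))\,b^2/2N)$ rounds in the worst case. If they use only their own noisy antennas and $N^{2/3}\ll b\ll N$, it takes $\exp((1+o(1))\,\pi b^3/4N^2)$ rounds. The lower bounds hold for all algorithms in this model, and the matching algorithm is differentially private over the whole run. Binary agreement has the same exponents. Convex losses, in contrast, need only a constant number of rounds when a small constant fraction of the workers is Byzantine. For tasks defined by a finite input histogram, a topological condition separates the two behaviors.

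## I. Introduction

Federated learning lets many Internet of Things devices train a model without pooling their data. In a wireless network the channel can do the aggregation. When all workers transmit at once, a receiver hears the sum of their signals, so the bandwidth of a round does not grow with the number of workers.

Chen, Yu, Zou, Yu and Cheng [1] identified three obstacles to this plan: a server that can fail, scarce bandwidth, and leakage of private data. Their algorithm DWFL has no server. Every worker hears the superposed signals, with its own receiver noise, and updates its own model. They analyze privacy and convergence when all workers follow the algorithm. Fault tolerance, the reason for removing the server, is not analyzed.

Two questions follow. How many faulty workers can such a network tolerate while remaining fast? Does the answer depend on what is being learned?

We answer both for Byzantine workers who listen to a round before transmitting in it. A power limit appears to settle the matter, since $b$ workers can move the average gradient by only $O(b/N)$. For convex learning this is enough. Nonconvex learning also requires a common choice among separated solutions. The Byzantine workers can prevent that choice by cancelling the random fluctuation of the honest sum and steering the network to a tie. Independent receiver noise then breaks the tie differently at different workers.

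Our contributions are as follows. Unless stated otherwise, gains are equal, workers have independent private randomness, and the noise level, dimension and accuracy are fixed.

- **Agreement (Theorem 4.2).** For $b=o(N)$ we find the exact exponent of the round complexity of binary agreement whenever it diverges, at every level of Byzantine sensing noise. Under exact sensing we also find it for every constant Byzantine fraction below $1/2$. That lower bound holds at every bandwidth and every finite signal-to-noise ratio.
- **Private learning (Theorems 4.1 and 4.3).** At small accuracy, and up to a small constant Byzantine fraction, smooth nonconvex learning has the same exponents, with or without differential privacy. Polynomially many rounds suffice exactly when $b=O(\sqrt{N\log N})$ under exact sensing, and exactly when $b=O(N^{2/3}\log^{1/3}N)$ under own-antenna sensing. Convex learning takes $O(1)$ rounds.
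- **A dichotomy (Theorem 4.4).** A task on a finite input histogram takes $O(1)$ rounds, against a small constant Byzantine fraction, if a continuous rule approximately solves it. Otherwise, at small accuracy, it has the exponents of agreement.
- **Other networks (Theorem 4.5).** For any real channel matrix of rank $r$, agreement against workers who see the honest signals takes at least $e^{\Omega(b^2/rN)}/O(N)$ rounds.

Listening is essential to the lower bounds: without it, our agreement procedure takes $O(1)$ rounds. Theorem 4.6 treats pairwise keys and a public seed under exact sensing. Arbitrary secret correlated setups and computationally bounded attackers are not covered.

## II. Related Work

Privacy amplification by superposition was studied with a server in [2] and without one in [1]. Byzantine-robust over-the-air learning [3], [4] relies on a server to hold the common model. The consensus protocol AirCon [5] relies on a base station that quantizes the sum and broadcasts it. Michelusi [6] studies decentralized over-the-air optimization under external interference. Jammers whose signals depend on the legitimate transmission appear in [7], and signal cancellation has been demonstrated experimentally [8]. These works do not bound the time to agree without a server.

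With synchronous point-to-point links, $b+1$ rounds suffice for agreement when $N>3b$ [9]. Lower bounds for randomized protocols in that model [10], [11] are therefore at most linear. In asynchronous systems deterministic agreement is impossible [12], and Ben-Or's local-coin protocol [13] is fast for $b=O(\sqrt N)$. The same scale appears in analyses of majority dynamics [15], where it can be exceeded if the adversary is late [16]. Our voting procedure is an analog version of these dynamics.

The closest lower bound is that of Lewko and Lewko [14]. They combine concentration of product measures with interpolation to show that always-correct asynchronous agreement needs exponential time against an adversary that erases memories. We use the same two ingredients. Our network is synchronous, memories are intact, errors are allowed, and the exponent is exact.

Continuity obstructs discrete decisions in metastable circuits [17], and topology governs asynchronous computability [18] and replicable learning [19]. Our notion of a continuous approximate solution is Cellina's [20]. El-Mhamdi et al. [21] reduce nonconvex Byzantine learning to approximate averaging, with guarantees at a commonly chosen random iterate. Attiya and Schiller [22] separate strongly convex from nonconvex optimization under asynchronous crashes. In our setting averaging is easy, and the common choice of an iterate carries the exponential cost.

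## III. Preliminaries and Model

There are $N$ workers. An unknown set of $b\ge1$ of them is Byzantine, and the other $n=N-b>b$ are honest. We use the full-duplex channel of [1], with equal gains and normalized power. In round $t$, worker $k$ sends $s_k^{(t)}\in\mathbb R^d$ with $\|s_k^{(t)}\|\le1$. After adding its own signal to what it hears, worker $i$ holds

$$y_i^{(t)}=U_t+m_i^{(t)},\qquad U_t=S_t+J_t. \tag{1}$$

Here $S_t$ is the sum of the honest signals and $J_t$ is the sum of the Byzantine signals, so $\|J_t\|\le b$. The noises $m_i^{(t)}\sim\mathcal N(0,\sigma^2I_d)$ are independent, and $\sigma>0$.

An algorithm runs for $T\ge1$ rounds. Each worker's signals and output are arbitrary measurable functions of its identity, input, private randomness and earlier receptions. Private randomness is independent across workers. Memory and computation are unlimited.

The Byzantine workers observe $S_t+W_t$ and then choose $J_t$. The sensing noises $W_t\sim\mathcal N(0,\tau^2I_d)$ are independent of everything else. Two cases matter most.

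- *Exact sensing* is $\tau=0$, the usual rushing adversary.
- *Own-antenna sensing* is $\tau^2=\sigma^2/b$. The coalition has $b$ noisy copies of $S_t$, and their average is a sufficient statistic.

Our correctness proofs also let the coalition know all inputs, and all signals and receptions of earlier rounds.

**Definition 3.1 (Agreement).** Inputs and outputs lie in $\{\pm1\}$. A run succeeds if all honest workers output the same value, and that value is the input of an honest worker.

**Definition 3.2 ($\alpha$-learning).** Each honest worker holds $f_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $\|\nabla f_i\|\le G$. The honest average $f$ satisfies $f(0)-\inf f\le\Delta$. A run succeeds if all honest outputs satisfy $\|\nabla f(x_i)\|\le\alpha$ and $\|x_i-x_j\|\le\alpha/L$.

The *round complexity* $T^*$ of a problem is the least $T$ for which some algorithm succeeds with probability at least $0.9$ for every Byzantine set, input and attack.

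**Definition 3.3 (Privacy).** An observer controls the Byzantine workers. It sees every $S_t$, every reception, and the input and randomness of one honest worker $j$. An algorithm is $(\epsilon,\delta)$-private if replacing the input of any other honest worker changes the law $P$ of this whole-run view to a law $P'$ with $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$.

| Notation | Description |
|---|---|
| $V$ | $n+2n^2\tau^2/(\pi\sigma^2)$ |
| $\Lambda$ | $b^2/(2V)$ |
| $I(a)$ | $\frac{1+a}2\ln(1+a)+\frac{1-a}2\ln(1-a)$, which is at least $a^2/2$ |
| $\omega$ | $1/n+\tau^2/\sigma^2$ |
| $\Phi,\ \bar\Phi$ | The standard normal distribution function and its upper tail |

Asymptotic statements are for $n\to\infty$ with $b\le\beta n$ for a fixed $\beta<1$. Only $b$ and $\tau$ vary with $n$. Since $\tau^2/\sigma^2\le\pi/(4\Lambda)$, we have $\omega\to0$ whenever $\Lambda\to\infty$.

**Definition 3.4.** A problem obeys the *agreement law* if $\ln T^*=O(1+\Lambda)$ and, whenever $\Lambda\to\infty$:

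1. $\ln T^*\ge(1-o(1))\Lambda$;
2. $\ln T^*=(1+o(1))\Lambda$ if $b=o(n)$;
3. $\ln T^*=(1+o(1))\,nI(b/n)$ if $\tau=0$.

## IV. Algorithm and Analysis

The algorithm has four steps: computing a noisy gradient, exchanging it over the air, updating the model, and selecting an iterate. Selection uses the following procedure, which occupies one coordinate of the channel.

> **Algorithm 1: Vote.** Worker $i$ starts with $v_i\in\{\pm1\}$. Let $\eta=n^{-1/4}$. In each of $T_0$ rounds:
> 1. Draw a fresh $\zeta_i$ uniformly from $[-1,1]$ and send $(1-\eta)v_i+\eta\zeta_i$.
> 2. Set $v_i$ to the sign of $y_i^{(t)}$.
>
> Output $v_i$.

For $\epsilon,\delta\in(0,1)$, set

$$K=\left\lceil\frac{24L\Delta}{\alpha^2}\right\rceil,\qquad \nu^2=\frac{18KG^2\ln(2/\delta)}{(n-1)\epsilon^2}.$$

> **Algorithm 2: Private learning.** Set $x_i^{(0)}=0$. For $t=0,\dots,K-1$:
> 1. *Gradient.* Compute $g_i=\nabla f_i(x_i^{(t)})+\mathcal G_i^{(t)}$ with fresh $\mathcal G_i^{(t)}\sim\mathcal N(0,\nu^2I_d)$.
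> 2. *Exchange.* Send $g_i/\max\{2G,\|g_i\|\}$, and form $\hat g_i^{(t)}=2Gy_i^{(t)}/n$.
> 3. *Update.* Set $x_i^{(t+1)}=x_i^{(t)}-\hat g_i^{(t)}/L$.
>
> *Selection.* For each $t<K$, run Vote with input $+1$ if $\|\hat g_i^{(t)}\|\le\alpha/2$, and $-1$ otherwise. Output $x_i^{(t)}$ for the first $t$ with result $+1$, or $0$ if there is none.
>
> For convex $f$, skip the selection and output $x_i^{(K)}$.

### A. Analysis on Privacy Leakage

**Lemma 4.1 ([23]).** An adaptive composition of $K$ Gaussian mechanisms, each with $\ell_2$-sensitivity $D$ and noise variance $s^2$, is $(\varrho+2\sqrt{\varrho\ln(1/\delta')},\delta')$-differentially private for every $\delta'\in(0,1)$, where $\varrho=KD^2/(2s^2)$.

**Theorem 4.1.** For all large $n$, Algorithm 2 is $(\epsilon,\delta)$-private.

*Proof.* First suppose that workers always send $g_i/(2G)$, without clipping. All iterates are functions of receptions, which the observer sees. The only new data-dependent quantity in a gradient round is the sum of $g_i$ over honest $i\ne j$. This is a Gaussian mechanism with sensitivity $2G$ and variance $(n-1)\nu^2$. Selection depends only on receptions and fresh randomness, so it is post-processing. Lemma 4.1, with $\varrho=\epsilon^2/(9\ln(2/\delta))$, gives $(\epsilon,\delta/2)$-privacy.

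Clipping requires some $\|\mathcal G_i^{(t)}\|>G$. This event does not depend on the data and has probability $e^{-\Omega(n)}$. Restoring clipping therefore adds at most $(1+e^\epsilon)e^{-\Omega(n)}\le\delta/2$ to the second parameter. ∎

### B. Analysis on Agreement Time

We begin with the upper bound.

**Lemma 4.2.** Fix $\gamma>0$. For large $n$ there is a $T_0$ with $\ln T_0=O(1+\Lambda)$ such that Vote solves agreement with failure probability at most $\gamma$. If $\Lambda\to\infty$, then $\ln T_0\le(1+o(1))\Lambda$ when $b=o(n)$, and $\ln T_0\le(1+o(1))nI(b/n)$ when $\tau=0$.

*Proof.* If the honest votes are unanimous, then $U_t$ has their sign and $|U_t|\ge(1-2\eta)n-b\ge(1-\beta)n/2$. Some vote then changes with probability at most $e^{-\Omega(n^2)}$. It remains to bound the chance of reaching unanimity in two rounds, from any history. Put

$$b'=\frac{b+\sigma\sqrt{2\ln 2n}}{1-\eta},\quad \ell=2+\Big(\frac b{\sqrt n}\Big)^{1/2},\quad a=\frac{b'+\ell\sqrt n}{n},\quad \mu=a\Big(1-\frac nV\Big).$$

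For large $n$ we have $a\le(1+\beta)/2$. Define $u\ge0$ by $2\Phi(u)-1=\mu$, so $u$ is bounded. If $\tau=0$, then $u=0$ and we read $u/\tau$ as $0$.

*First round.* We claim that

$$\Pr(|U_t|\ge u\sigma)\ge\tfrac12\bar\Phi(u\sigma/\tau). \tag{2}$$

This is trivial if $u=0$. Otherwise, put $h=u\sigma$ and fix the adversary's randomness, so that $J_t=J(S_t+W_t)$ for a function $J$. Let $e(s)=\Pr(|s+J(s+W_t)|\ge h)$.

No observation $y$ satisfies both $|s+J(y)|<h$ and $|s+2h+J(y)|<h$. The laws of $s+W_t$ and $s+2h+W_t$ have total variation distance $1-2\bar\Phi(h/\tau)$. Hence $e(s)+e(s+2h)\ge2\bar\Phi(h/\tau)$.

Given the history, $S_t$ is a constant plus $D_t=\eta\sum_i\zeta_i$. The density $\psi$ of $D_t$ is symmetric and unimodal. Therefore

$$\mathbb E\,e(S_t)\ge\bar\Phi(h/\tau)\int\min\{\psi(s),\psi(s+2h)\}\,ds=\bar\Phi(h/\tau)\Pr(|D_t|\ge h).$$

The last probability tends to $1$ by the central limit theorem, since $h$ is bounded and $\operatorname{Var}D_t=\sqrt n/3$. This proves (2).

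*Second round.* By symmetry, suppose $U_t\ge u\sigma$. Given $U_t$, the new votes are independent signs of mean at least $\mu$. Let $A$ be their sum. If $A\ge b'$ and $D_{t+1}\ge0$, then $U_{t+1}\ge\sigma\sqrt{2\ln2n}$ whatever the attack. All votes then become $+1$ with probability at least $1/2$. So two rounds give unanimity with probability at least

$$p_0=\tfrac18\,\bar\Phi(u\sigma/\tau)\,P_\mu(A\ge b'),$$

where $P_\mu$ is the law of $n$ independent signs of mean $\mu$.

*Estimating $p_0$.* Chebyshev's inequality gives $P_a(A\ge b')\ge1-\ell^{-2}$. Let $\mathrm{kl}(a,\mu)$ be the relative entropy between signs of means $a$ and $\mu$. Data processing gives

$$-\ln P_\mu(A\ge b')\le\frac{n\,\mathrm{kl}(a,\mu)+\ln2}{1-\ell^{-2}}. \tag{3}$$

Put $\Lambda'=(an)^2/(2V)$. We have $\partial_a^2\,\mathrm{kl}(a,\mu)=1/(1-a^2)$ and $\mu\ge\sqrt{2/\pi}\,ue^{-u^2/2}$. These give

$$n\,\mathrm{kl}(a,\mu)\le\frac{n(a-\mu)^2}{2(1-a^2)}=\frac{\Lambda'}{1-a^2}\cdot\frac nV,\qquad \frac{u^2\sigma^2}{2\tau^2}\le e^{u^2}\Lambda'\cdot\frac{V-n}V.$$

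Also $-\ln\bar\Phi(x)\le(x+1)^2/2+1$ for $x\ge0$. Together,

$$-\ln p_0\le\frac{\max\{e^{u^2},(1-a^2)^{-1}\}}{1-\ell^{-2}}\,\Lambda'+O(1+\sqrt{\Lambda'}).$$

Since $an=O(b+\sqrt n)$ and $V\ge n$, this is $O(1+\Lambda)$.

Now let $\Lambda\to\infty$. Then $\ell\to\infty$ and $an=(1+o(1))b$. If $b=o(n)$, then $a,u\to0$ and the bound is $(1+o(1))\Lambda$. If $\tau=0$, use (3) with $\mathrm{kl}(a,0)=I(a)=(1+o(1))I(b/n)$.

Finally, take $T_0=2\lceil\ln(2/\gamma)/p_0\rceil=e^{O(n)}$. The failure probability is at most $\gamma/2+T_0e^{-\Omega(n^2)}\le\gamma$. ∎

The lower bound needs two concentration estimates. The first adapts the hyperbolic cosine method of Pinelis [24]. Centering at a shrunken mean preserves the exact exponent.

**Lemma 4.3.** Let $X_k\in\mathbb R^d$ be independent, with $\|X_k\|\le a_k$ and $a_k>0$. For $\lambda>0$, put $c_k=\frac{\tanh(\lambda a_k)}{\lambda a_k}\mathbb EX_k$. Then

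$$\mathbb E\exp\Big(\lambda\Big\|\sum_k(X_k-c_k)\Big\|\Big)\le2\prod_k\cosh(\lambda a_k).$$

*Proof.* The function $\phi(w)=\cosh(\lambda\|w\|)$ is smooth and convex. For $w\ne0$ and $\|x\|\le a$, put $\theta=\langle w,x\rangle/(a\|w\|)\in[-1,1]$. Then

$$\|w+x\|^2\le\tfrac{1+\theta}2(\|w\|+a)^2+\tfrac{1-\theta}2(\|w\|-a)^2.$$

The function $r\mapsto\cosh(\lambda\sqrt r)$ is convex and increasing, so

$$\phi(w+x)\le\cosh(\lambda a)\phi(w)+\theta\sinh(\lambda a)\sinh(\lambda\|w\|).$$

Taking expectations, and then using convexity of $\phi$, we get

$$\mathbb E\phi(w+X_k)\le\cosh(\lambda a_k)\big[\phi(w)+\langle\nabla\phi(w),c_k\rangle\big]\le\cosh(\lambda a_k)\,\phi(w+c_k).$$

By continuity this also holds at $w=0$. Apply it successively with $w=\sum_{j<k}(X_j-c_j)-c_k$, and use $e^x\le2\cosh x$. ∎

We use two standard facts about $W\sim\mathcal N(0,\tau^2I)$ [25]. The Poincaré inequality states that $\operatorname{Var}h(W)\le\tau^2\mathbb E\|\nabla h(W)\|^2$. For $\ell$-Lipschitz $h$,

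$$\mathbb Ee^{\lambda h(W)}\le\exp\big(\lambda\mathbb Eh(W)+\lambda^2\ell^2\tau^2/2\big). \tag{4}$$

**Lemma 4.4.** Let $g$ be a measurable map from $\mathbb R^D$ to the unit ball of a separable Hilbert space. Put $\bar g(w)=\mathbb Eg(w+m)$, where $m\sim\mathcal N(0,\sigma^2I)$. Then $\bar g$ is $(\sqrt{2/\pi}/\sigma)$-Lipschitz, and $\mathbb E\|\bar g(W)-\mathbb E\bar g(W)\|^2\le\tau^2/\sigma^2$.

*Proof.* The derivative of $\bar g$ in a unit direction $v$ is $\sigma^{-2}\mathbb E[g(w+m)\langle m,v\rangle]$. Its norm is at most $\sigma^{-2}\mathbb E|\langle m,v\rangle|=\sqrt{2/\pi}/\sigma$. The coordinates of $m/\sigma$ are orthonormal random variables, so Bessel's inequality gives $\sum_j\|\partial_j\bar g\|^2\le\sigma^{-2}$. Apply the Poincaré inequality to each coordinate of $\bar g$ and sum. ∎

We now describe the attack. Fix any algorithm and any Byzantine set. Let $Q_\theta$ be a family of product laws for the honest inputs, on a finite input set and continuous in $\theta$.

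A *script* is a sequence $z_1,\dots,z_T\in\mathbb R^d$. In the *scripted run*, inputs follow $Q_\theta$ and worker $i$ is given

$$y_i^{(t)}=z_t-W_t+m_i^{(t)},$$

regardless of what is transmitted. Given $W=(W_1,\dots,W_T)$, the honest workers are independent.

Fix $\lambda>0$ and put $\kappa=\tanh(\lambda)/\lambda$. Define $z_t(\theta)=\kappa\,\mathbb ES_t$, with the expectation taken in the scripted run. This is a valid recursion because $S_t$ depends only on earlier entries of the script.

**Lemma 4.5.** The scripted run with script $z(\theta)$ has the following properties.

1. The joint law of the honest inputs and outputs is continuous in $\theta$ in total variation.
2. If the outputs lie in $[-R,R]$, their average $\bar x$ has variance at most $R^2\omega$.
3. For each $\theta$ there is an attack under which the real run can be coupled to equal the scripted run, except with probability $T\rho$, where

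$$\rho=2\exp\Big(-\lambda b+n\ln\cosh\lambda+\lambda\tau\Big(\frac n\sigma+\sqrt d\Big)+\frac{\lambda^2}2(V-n+\tau^2)\Big).$$

*Proof.* (1) Runs with parameters $(\theta,z)$ and $(\theta',z')$ are within total variation $\mathrm{TV}(Q_\theta,Q_{\theta'})+\sqrt n\|z-z'\|/\sigma$. This also holds for every initial segment of the run. Since $S_t$ is bounded, induction on $t$ shows that $z_t(\theta)$ is continuous, and the claim follows.

(2) The variance given $W$ is at most $R^2/n$. By Lemma 4.4, the conditional mean has variance at most $R^2\tau^2/\sigma^2$.

(3) The coalition sends $J_t=z_t-(S_t+W_t)$ if this has norm at most $b$, and sends $0$ otherwise. Give both runs the same inputs, randomness and noise. They coincide until the first round in which $\|S_t+W_t-z_t\|>b$ in the scripted run.

In that run, let $M=\mathbb E[S_t\mid W_1,\dots,W_{t-1}]$. Since $\kappa\le1$,

$$\|S_t+W_t-z_t\|\le\|S_t-\kappa M\|+\|M-\mathbb EM\|+\|W_t\|.$$

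Given $W$, Lemma 4.3 bounds the exponential moment of the first term by $2\cosh^n\lambda$. By Lemma 4.4, the second term is $(n\sqrt{2/\pi}/\sigma)$-Lipschitz in $(W_1,\dots,W_{t-1})$ and has mean at most $n\tau/\sigma$. The third term is independent of the second, is $1$-Lipschitz, and has mean at most $\tau\sqrt d$. By (4) and Markov's inequality, the sum exceeds $b$ with probability at most $\rho$. A union bound over rounds completes the proof. ∎

Two choices of $\lambda$ will be used. For $\tau=0$, the choice $\lambda=\operatorname{artanh}(b/n)$ gives

$$\rho=2e^{-nI(b/n)}. \tag{5}$$

For any $\tau$, take $\lambda=b/V$. Then $\ln\cosh\lambda\le\lambda^2/2$ and $\lambda\tau n/\sigma\le\sqrt{\pi\Lambda}$, so

$$\rho\le2\exp\Big(-\Lambda+\sqrt{\pi\Lambda}\Big(1+\frac{\sigma\sqrt d}n\Big)+\frac{\pi\sigma^2\Lambda}{2n^2}\Big). \tag{6}$$

Thus a bound $T^*=\Omega(1/\rho)$ implies all the lower bounds in Definition 3.4.

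**Theorem 4.2.** Binary agreement obeys the agreement law. Whenever $\omega<1/2$, we have $T^*\ge0.4/\rho$. In particular, under exact sensing and for $n\ge3$,

$$T^*\ge\tfrac15\,e^{nI(b/n)}\ge\tfrac15\,e^{b^2/(2n)}$$

for every $d$ and every $\sigma>0$.

*Proof.* Lemma 4.2 gives the upper bounds. For the lower bounds, suppose that an algorithm with $T\rho\le0.4$ succeeds with probability $0.9$. Give the workers independent signs of mean $\theta\in[-1,1]$. Let $h(\theta)=\mathbb E\bar x$ in the scripted run.

At $\theta=1$, all scripted outputs equal $+1$ with probability at least $1/2$, so $h(1)\ge0$. Likewise $h(-1)\le0$. By continuity, $h(\theta)=0$ for some $\theta$. At this $\theta$, agreement requires $|\bar x|=1$, which has scripted probability at most $\omega$. The real probability is at most $\omega+0.4<0.9$, a contradiction. ∎

**Remark 4.1.** If $\sigma=0$, one round suffices: all workers send their inputs and output the sign of $U_1$. Under exact sensing, any positive receiver noise produces the full lower bound. On the other hand, a coalition that does not listen is a special case of $\tau=\sigma$. There $\Lambda\le\pi/4$, so $O(1)$ rounds suffice.

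### C. Analysis on Convergence Rate

Define reference iterates by $x^{(0)}=0$ and $x^{(t+1)}=x^{(t)}-2GU_t/(nL)$. Put $e_t=2GU_t/n-\nabla f(x^{(t)})$.

**Lemma 4.6.** With probability $1-o(1)$, throughout the gradient rounds and for all honest $i$,

$$\|x_i^{(t)}-x^{(t)}\|=o(1),\qquad \max\big\{\|e_t\|,\ \|\hat g_i^{(t)}-\nabla f(x^{(t)})\|\big\}\le\frac{2Gb}n+o(1).$$

Moreover,

$$\frac1K\sum_{t<K}\|\nabla f(x^{(t)})\|^2\le\frac{2L\Delta}K+\max_t\|e_t\|^2. \tag{7}$$

*Proof.* By Gaussian tail bounds, with probability $1-o(1)$ no signal is clipped, and every $m_i^{(t)}$ and every sum $\sum_i\mathcal G_i^{(t)}$ has norm at most $\ln n$. All workers hear the same $U_t$, so

$$x_i^{(t)}-x^{(t)}=-\frac{2G}{nL}\sum_{s<t}m_i^{(s)}=O\Big(\frac{\ln n}n\Big).$$

Smoothness and $\|J_t\|\le b$ give the second bound. Smoothness also gives

$$f(x^{(t+1)})\le f(x^{(t)})-\frac{\|\nabla f(x^{(t)})\|^2-\|e_t\|^2}{2L}.$$

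Summing over $t$ proves (7). ∎

Thus the time-averaged criterion used in [1] is easy to meet despite the faults. The next lemma shows why producing one model is hard, even with identically distributed data.

Let $\varphi'$ be the odd function equal to $-x$ on $[0,\frac12]$, to $x-1$ on $[\frac12,3]$, and to $2$ on $[3,\infty)$. A sample $\xi\in\{\pm1\}$ of mean $\theta$ has loss $\varphi(x)-\xi x$. The population loss $f_\theta(x)=\varphi(x)-\theta x$ satisfies Definition 3.2 with $L=1$, $G=3$ and $\Delta=2$.

**Lemma 4.7.** Give each honest worker any fixed number of independent samples. For every $T$-round algorithm with outputs in $[-3,3]$, there are a $\theta$ and an attack such that the average honest output satisfies

$$\Pr\big(|f_\theta'(\bar x)|<1/4\big)\le144\,\omega+T\rho.$$

*Proof.* The scripted mean $g(\theta)=\mathbb E\bar x$ is continuous. Suppose that $|\varphi'(g(\theta))-\theta|<1/2$ for all $\theta\in[-1,1]$. Then $g(-1)<-3/2$ and $g(1)>3/2$. So there are $\theta_1<\theta_2$ with $g(\theta_1)=-1/2$ and $g(\theta_2)=1/2$. But $\varphi'(-1/2)=1/2$ forces $\theta_1>0$, and $\varphi'(1/2)=-1/2$ forces $\theta_2<0$. This is a contradiction.

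Hence $|f_\theta'(g(\theta))|\ge1/2$ for some $\theta$. Since $f_\theta'$ is $1$-Lipschitz, the event in the lemma requires $|\bar x-g(\theta)|>1/4$. Apply Chebyshev's inequality and Lemma 4.5. ∎

**Theorem 4.3.** Fix $\epsilon,\delta\in(0,1)$ and $0<\alpha\le\frac1{10}\min\{G/3,\sqrt{L\Delta/2}\}$.

1. For $b\le\alpha n/(16G)$, $\alpha$-learning obeys the agreement law, with or without the requirement of $(\epsilon,\delta)$-privacy.
2. If $f$ is convex and $b\le\alpha n/(4GK)$, then for large $n$ and every $\tau$, Algorithm 2 solves $\alpha$-learning privately in $K$ rounds.

*Proof.* Theorem 4.1 gives privacy.

*Upper bound in (1).* Run each Vote with $\gamma=1/(20K)$. With probability at least $0.95-o(1)$, all votes succeed and the gradient errors in Lemma 4.6 are at most $\alpha/6$. By (7), some $t$ has $\|\nabla f(x^{(t)})\|\le\alpha/3$. Every honest worker enters that vote with $+1$, so a common index $t^*$ is selected.

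Some honest worker entered the vote for $t^*$ with $+1$. Hence $\|\nabla f(x^{(t^*)})\|\le2\alpha/3$. All outputs are within $o(1)$ of $x^{(t^*)}$, so the run succeeds. It takes $K(1+T_0)$ rounds, and Lemma 4.2 applies.

*Lower bound in (1).* Use losses that depend on the first coordinate only. With $a=\min\{G/3,\sqrt{L\Delta/2}\}$, the rescaled losses $(a^2/L)f_\theta(Lx/a)$ reduce the claim to $L=1$, $G=3$, $\Delta=2$ and $\alpha\le0.1$.

Give each worker one sample. Then $f=f_{\hat\theta}$, where $\hat\theta$ is the honest sample mean. Successful outputs lie in $[-3,3]$, so we may clip the outputs to this interval. Success implies $|f'_{\hat\theta}(\bar x)|\le0.2$. Also $|\hat\theta-\theta|<0.05$ except with probability $400/n$. Lemma 4.7 now gives

$$0.9\le144\,\omega+400/n+T\rho.$$

Hence $T^*=\Omega(1/\rho)$ when $\Lambda\to\infty$.

*Part (2).* For convex $f$, the map $x\mapsto x-\nabla f(x)/L$ is nonexpansive. Let $w^{(t)}$ be its iterates from $0$. The norms $\|\nabla f(w^{(t)})\|=L\|w^{(t+1)}-w^{(t)}\|$ are nonincreasing. So (7) with zero errors gives $\|\nabla f(w^{(K)})\|\le\alpha/3$. Nonexpansiveness also gives

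$$L\|x^{(K)}-w^{(K)}\|\le\sum_t\|e_t\|\le\alpha/2+o(1).$$

All outputs are within $o(1)$ of $x^{(K)}$, which proves the claim. ∎

Under exact sensing, $\Lambda=b^2/(2n)$. Under own-antenna sensing, $\Lambda=\pi b^3/(2n(2n+\pi b))$. Substituting these values gives the following.

**Corollary 4.1.** For binary agreement, and for $\alpha$-learning as in Theorem 4.3(1):

- Under exact sensing, $\ln T^*=(1+o(1))\,b^2/(2N)$ when $\sqrt N\ll b\ll N$. Moreover, $T^*=N^{O(1)}$ if and only if $b=O(\sqrt{N\log N})$.
- Under own-antenna sensing, $\ln T^*=(1+o(1))\,\pi b^3/(4N^2)$ when $N^{2/3}\ll b\ll N$. Moreover, $T^*=N^{O(1)}$ if and only if $b=O(N^{2/3}\log^{1/3}N)$.

If only an honest server had to output a model, it could take the first iterate with $\|\hat g^{(t)}\|\le\alpha/2$ and finish in $K$ rounds. The exponential cost therefore comes from making this choice jointly.

### D. Analysis on General Tasks

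Let inputs lie in $\{1,\dots,q\}$. Write $\mathcal P$ for the probability simplex and $\hat p\in\mathcal P$ for the histogram of the honest inputs. A *task* is a compact set $\Gamma\subset\mathcal P\times\mathbb R^k$ containing at least one pair $(p,x)$ for every $p$. The distance between pairs is the larger of the two Euclidean distances.

A run solves $\Gamma$ to accuracy $\alpha$ if the honest outputs are pairwise within $\alpha$ and each $(\hat p,x_i)$ is within $\alpha$ of $\Gamma$. Define

$$\operatorname{gap}(\Gamma)=\inf_{g\text{ continuous}}\ \max_{p\in\mathcal P}\ \operatorname{dist}\big((p,g(p)),\Gamma\big).$$

**Theorem 4.4.**

1. If $\alpha>\operatorname{gap}(\Gamma)$, there is a $c>0$ such that $q$ rounds suffice for large $n$, all $b\le cn$ and all $\tau$.
2. If $0<\alpha<\operatorname{gap}(\Gamma)/31$ and $b\le\alpha n/(8\sqrt q)$, then solving $\Gamma$ to accuracy $\alpha$ obeys the agreement law.

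*Proof.* In round $j\le q$, the workers with input $j$ send a fixed unit vector. With probability $1-o(1)$, every honest worker learns each coordinate of $\hat p$ to within $b/n+o(1)$. The estimates of different workers are within $o(1)$ of each other.

For (1), choose a continuous $g$ whose graph is at distance less than $\alpha$ from $\Gamma$. Each worker projects its estimate onto $\mathcal P$ and applies $g$. For small $c$, uniform continuity of $g$ gives success.

For the upper bound in (2), put $h=\alpha/(4\sqrt q)$. For each coordinate and each $l=1,\dots,\lceil1/h\rceil$, run Vote on whether the estimate is at least $lh$. This is a constant number of votes. When they all succeed, $h$ times the number of positive results is a common estimate of the coordinate, with error at most $2h$. All workers project this common vector onto $\mathcal P$ and output the same valid solution for it.

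For the lower bound, let $\Lambda$ and $n$ be large enough that $\tau^2/\sigma^2\le0.01$ and $n\alpha^2\ge2$. Suppose that an algorithm with $T\rho\le0.05$ solves the task. Draw inputs independently from $p\in\mathcal P$. Each scripted run succeeds with probability at least $0.85$.

Let $x_1,x_2$ be two honest outputs. The Gaussian kernel can be written as

$$\exp\big(-\|x-x'\|^2/(25\alpha^2)\big)=\langle\Psi(x),\Psi(x')\rangle,$$

where $\Psi$ takes unit values in a separable Hilbert space. Conditional independence given $W$, Lemma 4.4 and the Cauchy–Schwarz inequality give

$$\langle\mathbb E\Psi(x_1),\mathbb E\Psi(x_2)\rangle\ge0.85\,e^{-1/25}-0.01>0.8.$$

So some point $c(p)$ has $\mathbb E\langle\Psi(x_1),\Psi(c(p))\rangle\ge0.8$. Consequently

$$\Pr\big(\|x_1-c(p)\|>10\alpha\big)\le\frac{0.2}{1-e^{-4}}<\frac14. \tag{8}$$

Also $\Pr(\|\hat p-p\|>\alpha)\le1/(n\alpha^2)\le1/2$. Since $0.15+\frac14+\frac12<1$, some successful outcome avoids both events. Thus $(p,c(p))$ is within $11\alpha$ of $\Gamma$.

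By Lemma 4.5(1), each $p$ has a neighborhood on which the ball of radius $10\alpha$ about $c(p)$ contains $x_1$ with probability above $1/2$. For $p'$ in this neighborhood, (8) then gives $\|c(p)-c(p')\|\le20\alpha$.

Take a finite subcover with centers $p_j$, and a subordinate continuous partition of unity $\chi_j$. The function $g=\sum_j\chi_j\,c(p_j)$ is continuous and within $20\alpha$ of $c$ everywhere. Hence $\operatorname{gap}(\Gamma)\le31\alpha$, a contradiction. Therefore $T^*>0.05/\rho$. ∎

**Remark 4.2.** Minimizing a mixture of continuous convex losses over a compact convex set has gap zero. The quadratically regularized minimizer is continuous in $p$, and its graph approaches $\Gamma$ by compactness. Plurality voting has positive gap, because a continuous function that stays near a finite set of labels cannot change its label.

### E. Analysis on Other Channels and Shared Randomness

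Replace (1) by $y_i=\sum_kH_{ik}s_k+m_i$, for a real matrix $H$. The diagonal of $H$ may be chosen freely, since each worker knows its own signal. Gains that depend only on the sender, as in [1] after phase correction, give rank one.

We use two published results. The leverage score of $a_k$ in a finite family of vectors is $a_k^\top(\sum_ja_ja_j^\top)^+a_k$.

**Lemma 4.8.**

1. ([26, Lemma 1]) For $a_1,\dots,a_N\in\mathbb R^r$ and $\ell>0$, there are weights $w_k\in[0,1]$, at most $r/\ell$ of them different from $1$, such that the vectors $w_ka_k$ have leverage scores at most $\ell$.
2. ([27]) Let $C$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $\ell$, with $\mathbb EC=I$. Then $\Pr(\lambda_{\min}(C)\le1/2)\le re^{-1/(8\ell)}$.

**Theorem 4.5.** Let $H$ have rank $r\ge1$, and let the Byzantine workers see the honest signals of a round before transmitting. Binary agreement requires

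$$T^*\ge\frac2{5N}\exp\Big(\frac{b^2}{2048\,rN}\Big).$$

*Proof.* We may assume $b^2\ge128rN\ln N$, since otherwise the bound is below $1$. Let $a_k\in\mathbb R^r$ be the coordinates of column $k$ in a basis of the column space. Apply Lemma 4.8(1) with $\ell=8r/b$. Change coordinates on the span of the vectors $w_ka_k$ to obtain vectors $u_k$ with $\sum_ku_ku_k^\top=I$ and $\|u_k\|^2\le\ell$.

Put $p_k=1$ if $w_k\ne1$, and $p_k=\max\{\|u_k\|^2/\ell,\ b/(8N)\}$ otherwise. Form a set $B$ by including each $k$ independently with probability $p_k$. Let $C=\sum_{j\in B}u_ju_j^\top/p_j$.

We have $\mathbb E|B|\le3b/8$. By Lemma 4.8(2), $C\succeq I/2$ except with probability $re^{-b/(64r)}\le1/N$. So some outcome has $|B|\le b$ and $C\succeq I/2$. Corrupt this set, and add silent Byzantine workers to reach size $b$.

For $j\in B$ and honest $k$, put $M_{jk}=w_ju_j^\top C^{-1}u_k/p_j$. Every honest $k$ has $w_k=1$. Therefore

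$$a_k=\sum_{j\in B}M_{jk}a_j,\qquad \sum_kM_{jk}^2\le\frac{4\|u_j\|^2}{p_j^2}\le\frac{256\,rN}{b^2}.$$

In the scripted run, give worker $i$ the value $\sum_{k\text{ honest}}H_{ik}\mathbb Es_k+m_i$, defined recursively over rounds. The real run produces this value if each $j\in B$ sends $-\sum_kM_{jk}(s_k-\mathbb Es_k)$.

In the scripted run these summands are independent and centered, with norms at most $2|M_{jk}|$. By Lemma 4.3, the signal exceeds unit norm with probability at most $2\exp(-1/(8\sum_kM_{jk}^2))$. As $2b<N$, the coupling fails in a given round with probability at most $\rho=N\exp(-b^2/(2048rN))$.

Continuity follows as in Lemma 4.5, and independence gives $\operatorname{Var}\bar x\le1/n$. The proof of Theorem 4.2 now yields $T^*\ge0.4/\rho$. ∎

We return to channel (1) and allow two common forms of setup.

**Theorem 4.6.** Consider binary agreement under exact sensing.

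1. If every pair of workers shares an independent secret key and $n\ge6$, then $T^*\ge0.4\cdot5^{-d}e^{b^2/(16n)}$.
2. Suppose that all workers, including the Byzantine ones, start with a finite public random seed independent of the inputs. If $T\le e^{b^2/(8n)}/20$, then some input and attack cause failure with probability at least $b/(20n)$.

*Proof.* (1) Use the script $z_t=\mathbb ES_t$, averaging over the keys as well. In the scripted run, each independent source of randomness affects at most two honest workers. Finner's inequality [28] then states that $\mathbb E\prod_kY_k\le\prod_k(\mathbb EY_k^2)^{1/2}$ for nonnegative functions $Y_k$ of the individual workers' views. With Hoeffding's lemma, this gives $\mathbb Ee^{\lambda\langle v,S_t-z_t\rangle}\le e^{n\lambda^2}$ for every unit vector $v$.

The unit sphere has a $\frac12$-net of size at most $5^d$, so $\Pr(\|S_t-z_t\|>b)\le5^de^{-b^2/(16n)}$. The same moment bound gives $\Pr(|\bar x|=1)\le2e^{-n/4}<1/2$ when $\mathbb E\bar x=0$. Conclude as in Theorem 4.2.

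(2) Since $T\ge1$, the hypothesis implies $n>b\ge24$. Fix the seed. Let input $j\in\{0,\dots,n\}$ give $+1$ to exactly the first $j$ honest workers. Interpolate to $\theta\in[0,n]$ by randomizing one worker's input. Use the scripts with $\lambda=\operatorname{artanh}(b/(2n))$. The calculation leading to (5) shows that $\|S_t-z_t\|\le b/2$ in all rounds, except with probability $0.1$. Let $h(\theta)=\mathbb E\bar x$.

If $h(0)>0$ or $h(n)<0$, an attack causes failure with probability at least $0.4$ on input $0$ or input $n$.

Otherwise $h(\theta^*)=0$ for some $\theta^*$. At least $b/6$ inputs $j$ satisfy $|j-\theta^*|\le b/4-1$. Run the script $z(\theta^*)$ on such an input. At most $b/4$ workers behave differently, so each $S_t$ moves by at most $b/2$ and $\bar x$ moves by less than $1/2$. The attack remains feasible except with probability $0.1$, and scripted agreement has probability at most $4/n$. Failure thus has probability at least $0.7$.

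Now draw $j$ from an equal mixture of the uniform laws on $\{0,n\}$ and $\{0,\dots,n\}$. For every seed, failure has probability at least $\min\{0.1,\ 0.35\,b/(6(n+1))\}\ge b/(20n)$. Averaging over seeds gives one fixed input with this failure probability. ∎

## V. Numerical Results

The table evaluates the lower bound of Theorem 4.2 for binary agreement. It involves no simulation. The exact-sensing rows hold for all $d$ and $\sigma>0$. The own-antenna rows use (6) with $d=\sigma=1$.

| Workers $N$ | Byzantine fraction | Sensing | Rounds needed by every algorithm |
|---|---|---|---|
| $10^3$ | 20% | exact | more than $10^{10}$ |
| $10^4$ | 10% | exact | more than $10^{23}$ |
| $10^6$ | 1% | exact | more than $10^{21}$ |
| $10^4$ | 20% | own antennas | more than $10^{23}$ |
| $10^6$ | 5% | own antennas | more than $10^{35}$ |

At a fixed Byzantine fraction, the exponent grows linearly in $N$. Large networks gain the most privacy from superposition, but they tolerate the smallest fraction of listening Byzantine workers.

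## VI. Conclusion

We determined the round exponents of agreement and private nonconvex learning on a serverless equal-gain Gaussian channel, for workers with independent randomness facing power-limited Byzantine workers who listen before transmitting. Up to logarithmic factors, the threshold is $\sqrt N$ faults under exact sensing and $N^{2/3}$ faults under own-antenna sensing. Convex learning, and histogram tasks with continuous approximate solutions, avoid this barrier. It remains open whether an arbitrary secret correlated setup, or rich scattering with a channel matrix of nearly full rank, permits polynomial-round agreement against a constant Byzantine fraction.
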